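# Producing Mixture Packages from a Given Supply: Polylogarithmic Additive Error for Any Number of Item Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture package is a set of items whose total weight reaches a target and whose weight in each item type reaches a prescribed minimum. Earlier algorithms optimize a single package. We study how many disjoint packages can be made from a supply known in advance, with no limit on the number of items in a package. For an arbitrary number $m$ of types, we give a randomized algorithm that runs in expected polynomial time and always makes at least $\mathrm{opt}-O(\log^{13}(\mathrm{opt}+2))$ packages. The hidden constant is absolute, so the error does not depend on $m$, on the number of items or on their weights. The same bound holds for the integrality gap of the configuration linear program. A simpler deterministic algorithm has error $O(m\log^2(\mathrm{opt}+2))$.

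**Keywords:** Combinatorial food packaging, Bin covering, Additive approximation, Configuration linear program, Discrepancy.

## 1. Introduction

We study the following 0-1 integer program.

**Problem P**

$$\text{maximize}\quad \sum_{X\in\mathcal X}x_X \tag{1}$$

$$\text{subject to}\quad \sum_{X\in\mathcal X:\,a\in X}x_X\le 1\quad(a\in I),\qquad x_X\in\{0,1\}\quad(X\in\mathcal X). \tag{2}$$

An instance consists of

- $I$: a set of $n$ items, each belonging to one of $m$ types;
- $w(a)$: a positive integer weight for each item $a$;
- $t$: a positive integer target weight;
- $b_i$: a nonnegative integer minimum for each type $i$.

Write $w(X)$ for the weight of a set $X$ and $w_i(X)$ for the weight of its items of type $i$. The family $\mathcal X$ consists of the *packages*, that is, the sets $X\subseteq I$ with

$$w(X)\ge t,\qquad w_i(X)\ge b_i\quad(i=1,\dots,m). \tag{3}$$

Let $\mathrm{opt}$ be the optimum of problem P. Let $\mathrm{lp}\ge\mathrm{opt}$ be the optimum of its relaxation with $x_X\ge0$, the *configuration linear program*.

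Condition (3) comes from multi-head weighers. Finding one lightest package is called problem Q. Imahori, Karuno and Tateishi⁽²⁾ gave pseudo-polynomial algorithms for mixture packaging. Karuno and Nakahama⁽¹⁾ gave a fully polynomial approximation scheme for problem Q with two types, and asked for guarantees with more types.

The purpose of light packages is to get many packages out of the food supplied, and problem P measures this directly. Solving problem Q repeatedly, even exactly, can lose a constant fraction. For example, let $B$ be a multiple of 10 and let $u>B$. Take $B$ items of weight $9u$ and $B$ of weight $2u$ of type 1, and $B$ items of weight 1 of type 2. Put $t=10u+1$ and $b_1=b_2=1$. Then $\mathrm{opt}=B$, but always removing a lightest package yields $B/5+B/2=0.7B$ packages.

For $m=1$, problem P is bin covering⁽³⁾. It has an asymptotic approximation scheme⁽⁴⁾ and an asymptotic fully polynomial one⁽⁵⁾, the latter giving an additive error that is a power of $\mathrm{opt}$. For general $m$, problem P is a case of vector covering in $m+1$ dimensions. The best earlier guarantee that we know for it is the ratio $O(\log m)$ of Alon et al.⁽⁶⁾ For general vector covering this ratio is nearly optimal⁽⁷⁾, and there is no asymptotic scheme even in two dimensions⁽⁸⁾, unless P = NP.

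Polylogarithmic additive errors are known for ordinary bin packing⁽⁹˒¹⁰⁾. The closest result that we know with unboundedly many types also concerns packing. With a bound on the number of items of each type in a bin, Doron-Arad, Kulik and Shachnai⁽¹¹⁾ obtain the error $O(\mathrm{opt}/(\ln\ln\mathrm{opt})^{1/17})$. In the other direction, recent preprints show that the additive gap is unbounded for bin packing⁽¹²˒¹³⁾ and for the skiving stock form of bin covering⁽¹⁴⁾.

We show that the number of types does not affect the order of the guarantee: for every instance, at least

$$\mathrm{lp}-O\big(\log^{13}(\mathrm{lp}+2)\big)$$

disjoint packages can be found in expected polynomial time (Theorem 1). In particular, problem P has a randomized asymptotic fully polynomial approximation scheme even when $m$ is part of the input.

Several tools are borrowed. We solve the linear program by multiplicative weights⁽¹⁵⁾, with a subroutine that extends the rounding scheme of Karuno and Nakahama⁽¹⁾. We round by repeated halving⁽¹⁶⁾, and each halving uses the method of Beck and Fiala⁽¹⁷⁾ on sorted lists, as in work on bin packing⁽⁹˒¹⁸⁾. Gluing items together is due to Rothvoss and Hoberg⁽¹⁰⁾, and our choice of a hash function for each bucket follows Fredman, Komlós and Szemerédi⁽¹⁹⁾. The main new step, in Section 3, exchanges heavy items of different types without disturbing the type minima.

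## 2. Preliminaries

### 2.1. Assumptions and Notation

We assume that $I$ is itself a package, since otherwise $\mathrm{lp}=0$. Thus $1\le\mathrm{lp}\le n$. Logarithms are binary, and all hidden constants are absolute.

Let $qI$ be the instance with $q$ *copies* of every item. The two copies of an item in $2I$ are *twins*. To *halve with loss $E$* means to compute, from $2B$ disjoint packages of $2I$, at least $B-E$ disjoint packages of $I$.

An instance is *colored* if every $b_i$ is 0 or 1. The types with $b_i=1$ are then called *colors*, and items of other types are *uncolored*. A package is a set of weight at least $t$ that contains every color.

### 2.2. Reduction to Halving

**Lemma 1.** *In polynomial time one can find a power of two $q=O(n^3)$ and $qz$ disjoint packages of $qI$, where $\mathrm{lp}-1\le z\le\mathrm{lp}$.*

**Proof.** Let $\varepsilon=1/(2n)$. Given positive item prices, we can find a package of price at most $1+\varepsilon$ times the minimum as follows. Guess the highest item price $y^*$ in a cheapest package, delete all dearer items, and round prices down to multiples of $\varepsilon y^*/n$. For each type $i$ and each rounded price, compute a heaviest set by the knapsack recursion, and keep it if its weight is at least $b_i$. Merge the types one at a time, keeping a heaviest set for each rounded price. Return the set of least rounded price among those of weight at least $t$. Rounding costs at most $\varepsilon y^*$.

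Let $q$ be the least power of two with $q\ge2\varepsilon^{-2}\ln n$. Start with all prices equal to 1. Repeatedly record an approximately cheapest package and multiply the prices of its items by $1+\varepsilon$. Stop when some item has been used $q$ times. This takes $N\le qn$ steps, and $z=N/q\le\mathrm{lp}$.

If the prices sum to $Y$, averaging over an optimal fractional solution gives a package of price at most $Y/\mathrm{lp}$. Hence

$$(1+\varepsilon)^q\le n\exp\big(N\varepsilon(1+\varepsilon)/\mathrm{lp}\big).$$

It follows that $z\ge\mathrm{lp}\,(1-\varepsilon)/(1+\varepsilon)\ge\mathrm{lp}-1$. □

**Lemma 2.** *Fix $p$, and let $\gamma\ge1$. Suppose that the instances $I,2I,4I,\dots$ can be halved with loss $\gamma\log^p(B+2)$ in (expected) polynomial time. Then $\mathrm{lp}-O(\gamma\log^p(\mathrm{lp}+2))$ disjoint packages can be found in (expected) polynomial time.*

**Proof.** Start from Lemma 1 and halve $\log q$ times, keeping at most $2^jz$ packages of $2^jI$. If $N_j$ is the number kept, then $N_{j-1}\ge N_j/2-1-\gamma\log^p(2^jz+2)$. Therefore

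$$N_0\ge z-\sum_{j\ge1}2^{1-j}\big(1+\gamma\log^p(2^jz+2)\big)=z-O(\gamma\log^p(z+2)).\qquad\square$$

### 2.3. Reassembling a Forest

A *forest of parts* is a rooted forest whose nodes, the *parts*, have the following data.

- Each part *carries* a possibly empty set of copies. Its *value* is the weight carried by it and its descendants.
- Each part has a *class*, and each class has a *depth*. Roots have depth 0, and depth strictly increases from parent to child.
- Some classes are *terminal*, and their parts have no children.
- Some nonterminal parts are matched in pairs of *rivals*.

We detach every child from its parent. It leaves behind a *socket*, which has the class and the value of the child.

**Lemma 3.** *Suppose there are at most $N$ parts, each with at most $\Delta$ children, and put $D=4(\Delta+1)\lceil1+\log N\rceil$. In polynomial time one can select nonterminal parts, exactly one from each pair of rivals, so that the following hold.*

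*(a) For each nonterminal class and each $x$, if $n(x)$ parts of the class have value at least $x$, then at least $n(x)/2-D$ of them are selected.*

*(b) In each class, all but $2D$ of the sockets of selected parts can be filled with parts of that class of at least the socket's value. A nonterminal socket receives one selected part, a terminal socket receives two parts, and no part is used twice.*

**Proof.** Introduce one variable for each pair of rivals and one for each other nonterminal part. Selection of a part is then a literal $y$ or $1-y$.

For each class, list its sockets by nonincreasing value, each represented by the literal of the part containing it. For each nonterminal class, list its parts in the same way. A variable occurs at most $\Gamma=2(\Delta+1)$ times in all lists together.

Start with all variables equal to $1/2$. Suppose $f$ variables are fractional. Cut the fractional entries of each list into consecutive blocks of $2\Gamma$ entries, ignoring a final incomplete block. There are at most $f/2$ blocks. Move to a vertex of the polytope in the unit cube that preserves the integral variables and all block sums. At most $f/2$ variables stay fractional, and every prefix sum changes by at most $2\Gamma$. After at most $1+\log N$ such phases, all variables are integral and each prefix sum is within $D$ of half its length. This proves (a).

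Also, the selected parts have at most $n(x)/2+D$ sockets of the class with value at least $x$. At least $n(x)/2-D$ fillers have value at least $x$; for a terminal class, a filler is a pair of consecutive parts in sorted order. Leave the $2D$ largest sockets unfilled and match the others in sorted order. □

Unfilled sockets are *open*. Starting from a selected root and inserting fillers recursively gives an *assembly*. Different assemblies share no part. By induction on depth, the following holds for every part of an assembly, whichever member of each terminal filler is used:

> **(W)** The weight assembled at and below the part, with open sockets counted at their values, is at least the value of the part.

**Lemma 4.** *Let $C_1,\dots,C_q$ be disjoint sets of copies in $2I$, involving at most $s$ types. In polynomial time one can find disjoint sets $G\subseteq I$ and assign to them all but $O(s\log^2(sq+1))$ of the $C_j$, one or two to each $G$. Each $G$ is at least as heavy as the sets assigned to it, and $w_i(G)\ge\min_j w_i(C_j)$ for all $i$.*

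**Proof.** Merge items of the same type whose copies lie in the same sets $C_j$, counted with multiplicity. Each $C_j$ then has at most $q+2$ copies of each type.

Place the copies of one type in $C_j$ at the leaves of a binary tree, all at depth $\lceil\log(q+2)\rceil$. If there are no such copies, use a single empty node. Identify the roots of these $s$ trees with the leaves of a fixed binary tree.

Every node is a nonterminal part. Its class is its position in the fixed tree or, below that tree, its type and depth. Twin leaves are rivals. There are $O(s\log(q+2))$ classes, and Lemma 3 applies with $D=O(\log(sq+1))$.

The sets $G$ are the assemblies without open sockets. They are disjoint sets of items, because at most one copy of each item is selected. By Lemma 3 and (W), for every $x$,

$$2\,|\{G:w(G)\ge x\}|\ge|\{j:w(C_j)\ge x\}|-O(s\log^2(sq+1)).$$

So the assignment can be made in sorted order. Discard any $G$ to which nothing is assigned. The last claim is (W) at the leaves of the fixed tree. □

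### 2.4. Reduction to Colored Instances

**Lemma 5.** *Let $p\ge2$. If colored instances can be halved with loss $O(\log^p(B+2))$ in expected polynomial time, then so can all instances.*

**Proof.** Take $2B$ packages of $2I$, and add all unused copies to one of them. An item of type $i$ is *large* if its weight is at least $b_i$, and *small* otherwise.

Whenever $b_i>0$ and a package has no large copy of type $i$, fix in it an inclusion-minimal set of type-$i$ copies of weight at least $b_i$. This set is a *core*, and its weight is less than $2b_i$. Small copies outside cores are *loose*. An item is *mixed* if one copy is in a core and the other is loose.

We first eliminate mixed items. Sort them by nonincreasing weight, and pair the first with the second, the third with the fourth, and so on. Form a second such pairing within each type. The union of two matchings is bipartite; call its sides *inner* and *outer*.

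Among the first $j$ mixed items of a type, the inner ones have at least $j-1$ copies. So all but one of the mixed copies in cores of that type can be replaced by distinct copies of inner items of that type that are at least as heavy. Likewise, all but one of the mixed loose copies can be replaced by copies of outer items. This spoils at most one core of each type and at most one package. We drop two packages, including the spoiled one. Now no item has both a copy in a core and a loose copy.

For each type $i$, apply Lemma 4 with $s=1$ to its unspoiled cores. All but $F=O(\log^2(B+2))$ cores of type $i$ can be replaced by copies of sets $G$ that are at least as heavy. Replace the remaining cores by copies of $F$ *placeholders* of weight $2b_i$.

Define a colored instance $J$ as follows. For $b_i>0$, the items of color $i$ are the large items, the sets $G$ and the placeholders of type $i$. Items with a loose copy, and items of types with $b_i=0$, are uncolored. We have $2B-2$ packages of $2J$, and we halve them.

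Finally, dissolve $2F$ of the resulting packages. Suppose $f$ of these contain a placeholder of type $i$. The other $2F-f$ each contain a large item or a set $G$ of type $i$, of weight at least $b_i$. At most $F-f$ placeholders of type $i$ remain in use, so each can be replaced by two of these. All remaining packages now satisfy (3). □

## 3. Performance for Any Number of Types

### 3.1. Algorithm

We now halve a colored instance. Treating the colors separately would lose a few heavy items of each color, which gives an error proportional to $m$. Instead, we keep each heavy item together with light items of other colors, so that it lies in a part covering a standard set of colors. Parts covering the same set can be exchanged. We treat one range of weights at a time, and pay for the errors from a stock of dissolved packages.

**Parameters.** We may assume that $B$ exceeds any absolute constant. Put

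$$\lambda=\lceil\log B\rceil,\qquad R=2\lambda,\qquad H=7\lambda,$$

and let $k=2^\kappa$ be the least power of two with $k\ge10H$. Then $R+4\kappa\le H$. Let $D=O(k^3)$ be the number in Lemma 3 for $\Delta=k^2$ and $N=2^{2H}$. Put

$$\sigma=5\kappa+1,\qquad K=8k^6D,\qquad K^*=(R+1)K+8,\qquad L=10(H+1)K^*.$$

The total loss will be $O(k^{13})$. We may assume that $B$ exceeds it.

**Mass.** For $\theta>0$ let

$$\mu(X,\theta)=\sum_{a\in X}\min\{w(a)/\theta,\,1\},$$

and let $\mu(X,0)=|X|$. This function is continuous and nonincreasing in $\theta$, and $\theta\mu(X,\theta)$ is nondecreasing. Let $\varphi_j(X)$ be the least $\theta\ge0$ with $\mu(X,\theta)\le2^j$. If $\varphi_j(X)>0$, then equality holds at $\theta=\varphi_j(X)$. Consequently

$$\varphi_{j+1}(X)\le\varphi_j(X)/2. \tag{4}$$

**State.** A *draft* is a set of copies of weight at least $t$, in which at most one copy of each color is marked as its *representative*. The draft *lacks* the colors that have no representative.

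We maintain at most $B$ *couples* of drafts. All copies outside the drafts form the *stock*. An item is *settled* if both its copies are in the stock, or if they lie in the two drafts of one couple and both or neither are representatives.

We also maintain *budgets* $\beta_0,\dots,\beta_H$, which never decrease, and write $\mu_j(X)=\mu(X,\beta_j)$. The algorithm creates uncolored *dummy* items. Each has an *index* $j$ and a positive weight at most $\beta_j$, and is treated like any other item until Step 6.

Initially the $2B$ packages are coupled arbitrarily, each has a representative of every color, and all budgets are zero.

**Algorithm 1.** Perform Steps 1–4 for the rounds $\ell=0,1,\dots,R$, and then Steps 5 and 6.

**Step 1 (Budgets).** For $j=0,\dots,H$ in turn, move to the stock the $L$ couples with the largest values of $\varphi_j$, taking the larger value of the two drafts. Then raise each $\beta_j$, if necessary, to the maximum of $\varphi_j$ over the remaining drafts. By (4),

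$$\beta_{j+1}\le\beta_j/2,\qquad \mu_j(X)\le2^j\ \text{ for every draft }X. \tag{5}$$

In particular, a draft has at most $2^j$ copies heavier than $\beta_j$.

The *rank* $r(a)$ of an item or copy is the least $j$ with $w(a)>\beta_j$, or $\infty$ if there is none. It is *old* if $r(a)<\ell$, *new* if $r(a)=\ell$, and *special* in either case. Lemma 8 will show that old items are settled.

**Step 2 (Addresses).** Every color is a *key*, and it is the key of its representatives. Two old twins in drafts that are not representatives share one further key. Every other copy in a draft has a key of its own. The keys within a draft are thus distinct.

Put $T=\ell+\kappa$. Give every key a random *prefix* of $T$ bits and $k$ random *suffixes* of $H-T$ bits, all uniform and independent. A string of $T$ bits is a *bucket*. For each couple and each bucket, choose an index $h\in\{1,\dots,k\}$. In that couple, a key in that bucket has as its *address* its prefix followed by its $h$-th suffix.

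Let $X_v$ be the set of copies in draft $X$ whose address begins with the string $v$. We require the following, and repeat the step if no choice of indices achieves it.

- **(A1)** If $|v|\le T$ and $j\le H$, then $\mu_j(X_v)\le k\max\{1,2^{j-|v|}\}$.
- **(A2)** If $a\in X_v$ is special and $\ell+4\kappa\le|v|\le H$, then $\mu_{|v|-4\kappa}(X_v\setminus\{a\})<1$.
- **(A3)** For each $h$, distinct keys of special copies give distinct strings when the prefix is followed by the $h$-th suffix.

**Step 3 (Parts).** Build a tree for each draft $X$. Its root is the empty string.

- A node $v$ with $|v|<H$ has the children $v0$ and $v1$ if it is the root or if $X_v$ contains a special copy.
- A node $v$ with $|v|=H$ that contains a special copy $a$, necessarily unique by (A3), carries $a$. It has one child, at depth $H+1$, whose contents are $X_v\setminus\{a\}$.
- A nonroot node containing no special copy is *terminal* and carries all its contents.

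The *anchor* of a special copy $a$ is the node on its address at depth $r(a)+\kappa$ if $a$ is old, and at depth $\ell+4\kappa$ if $a$ is new. Its *path* runs from the anchor down to depth $H$. The *fragments* are the connected components of the union of these paths, together with the remaining nonterminal nodes taken singly. Return to Step 2 unless

- **(A4)** every fragment carries at most $k$ copies.

The parts are the fragments and the terminal nodes. The class of a part records its top node, whether it is terminal, and the index $h$ if the top node is deeper than $T$. The depth of the class is that of the top node. There are at most $2k\cdot2^d$ classes of depth $d$.

In addition, each new copy in the stock whose twin is in a draft becomes a one-node tree. These parts form one further nonterminal class, the *stock class*.

By (A2), the anchor of a new copy contains no other special copy. Its fragment is therefore just its own path. The two parts carrying the copies of a new item are rivals. The drafts of a couple have the same old items at the same addresses, so their fragments carrying old copies coincide. Corresponding fragments are rivals.

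**Step 4 (Reassembly).** Apply Lemma 3. This is legitimate because there are at most $2^{2H}$ parts, each with at most $k(H+1)+1\le k^2$ children.

Give each selected part both copies of every special item it carries, with the representative status that the item has in that part. Each assembly outside the stock class then gives a new couple. Its two drafts receive one copy each of these special items, and one member each of every terminal filler.

Send the couple to the stock if it has an open socket of depth less than $\sigma$. Otherwise, for each open socket of depth $d$ and positive value, create a dummy of that weight with index $d-\sigma$, and put one copy in each draft. All unused copies, and any couples in excess of $B$, go to the stock.

**Step 5 (Keeping one copy).** Keep one copy of each item, as described in Lemma 9. Each couple becomes one set of items.

**Step 6 (Repair).** Replace the dummies by items from the stock. Then dissolve a few sets to supply the missing colors, as described in Lemma 9.

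### 3.2. Analysis

Lemmas 6–8 are proved together by induction on the round, so we may assume that old items are settled.

**Lemma 6.** *With probability at least $1/2$, the indices in Step 2 can be chosen so that (A1)–(A4) hold. Such a choice can be found in polynomial time.*

**Proof.** *(A1).* The quantity $\mu_j(X_v)$ is a sum of independent variables in $[0,1]$, and its mean is at most $2^{j-|v|}$ by (5). By the Chernoff bound, the inequality fails with probability at most $2^{-k}$.

*(A2).* Fix prefixes satisfying (A1). A couple then has at most $2k$ special copies in any bucket. Fix one of them, $a\in X$, an index $h$, and a depth $d\ge\ell+4\kappa=T+3\kappa$. Let $v$ consist of the first $d$ bits of the address of $a$. By (A1),

$$\mathbb E\,\mu_{d-4\kappa}(X_v\setminus\{a\})\le k\max\{1,2^{d-4\kappa-T}\}\,2^{T-d}\le k^{-2}.$$

By Markov's inequality, $h$ is unsuitable for this couple and bucket with probability at most $2k(H+1)k^{-2}\le1/2$. All $k$ indices are unsuitable with probability at most $2^{-k}$.

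*(A3).* There are at most $2B\cdot2^R\le2^{3\lambda+1}$ keys of special copies. The failure probability is at most $k\,2^{6\lambda+2-H}=4k\,2^{-\lambda}$.

*(A4).* Only fragments with old copies matter. Their anchors have depth less than $T$, so their grouping into fragments depends only on the prefixes.

Fix $X$ and a string $v$ with $|v|<T$. Reveal the prefixes of the old copies of $X$ in order of nondecreasing rank. Say that a copy *joins* if its anchor is $v$ or lies on the path of a copy that joined earlier. If $v$ is the top of a fragment, then every copy of that fragment joins. Indeed, any anchor in it other than $v$ lies on the path of a copy of smaller rank in the same fragment.

While fewer than $k$ copies have joined, at most $k$ nodes of each depth qualify. So $a$ joins with conditional probability at most $k\,2^{-r(a)-\kappa}=2^{-r(a)}$. By (5), these bounds sum to at most $\ell\le R$. Summing over the possible first $k$ joiners, the probability that $k$ copies join is at most $R^k/k!\le(eR/k)^k\le2^{-k}$.

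There are at most $2^{3H}$ events of each kind for (A1), (A2) and (A4), and $k\ge10H$. The total failure probability is therefore below $1/2$ for large $B$. All conditions can be checked in polynomial time since $2^H=O(B^7)$, and each index is chosen separately. □

**Lemma 7.** *A part of depth $d\ge\sigma$ has value at most $\beta_{d-\sigma}$.*

**Proof.** Let $v$ be its top node, in the draft $X$.

Suppose first that $d\le\ell+4\kappa$, and put $j=\min\{d,T\}-\kappa-1$. Then $j<\ell$ and $j-\kappa\ge d-\sigma\ge0$. No copy in $X_v$ is heavier than $\beta_j$. Such a copy would be old with anchor depth at most $j+\kappa<d$, and then $v$ would not be a top node. Apply (A1) to the first $\min\{d,T\}$ bits of $v$. Together with (5), this gives

$$w(X_v)=\beta_j\,\mu_j(X_v)\le k\beta_j\le\beta_{j-\kappa}\le\beta_{d-\sigma}.$$

Suppose next that $d>\ell+4\kappa$. All anchors are above depth $d$, so the part is terminal. Its parent node contains a special copy, which is not in the part. By (A2) at the parent, the value is at most $\beta_{d-1-4\kappa}\le\beta_{d-\sigma}$. □

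**Lemma 8.** *Round $\ell$ loses at most $(H+1)L+K+D$ couples and creates at most $K2^j$ dummies of index $j$, each of weight at most $\beta_j$. After the round:*

*(i) every draft weighs at least $t$, and every item heavier than $\beta_\ell$ is settled;*

*(ii) $\mu_j(\mathrm{stock})\ge L2^j-2D(\ell+1)$ whenever $\beta_j>0$;*

*(iii) each color is lacked by at most $(\ell+1)k^2D$ drafts.*

**Proof.** Step 1 loses $(H+1)L$ couples. By Lemma 3(a), the number of selected draft roots is at least the number of remaining couples minus $D$.

There are at most $4kD\,2^d$ open sockets of depth $d$, and $4kD\,2^\sigma=K$. Hence at most $K$ open sockets have depth less than $\sigma$, and at most $K2^j$ have depth $j+\sigma$. Lemma 7 bounds the weights of the dummies.

*(i)* The weight bound is (W). A special item with a copy in a draft is carried by exactly one selected part. It therefore ends with both copies in one couple, with equal status, or with both in the stock. Other special items stay in the stock, and fresh dummies are settled by construction.

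The next Step 1 only moves whole couples and raises budgets. So the old items of round $\ell+1$ are settled, as the induction requires.

*(ii)* If Step 1 raises $\beta_j$, the stock has just received $L$ drafts with $\varphi_j\ge\beta_j>0$. Each has $\mu_j\ge2^j$, so the stock has mass at least $L2^j$.

Only copies of the stock class can leave the stock in Step 4, and each selected one is joined by its twin. By Lemma 3(a), for every $x$, the number of stock copies of weight at least $x$ drops by at most $2D$. Since $\mu_j$ is the average of this number over $x\in(0,\beta_j]$, it too drops by at most $2D$.

*(iii)* Give each class other than the stock class a *palette*. It is the set of colors whose address, formed with the index recorded in the class, begins with the top node. At depth $H+1$, use the string of the parent node, and omit the key of the special copy carried there. By (A3), the class determines that key. A color belongs to the palettes of at most $2k$ classes of each depth.

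The palette of a root contains all colors. The palette of a fragment is the disjoint union of the palettes of its sockets and the colors of the representatives that it carries. A terminal part carries representatives only of colors in its palette, at most one of each. Thus each new draft has at most one representative of each color.

Call a terminal part *deficient* in a color $c$ if its palette contains $c$ but it carries no representative of $c$. The number of such parts equals the number of drafts lacking $c$ before Step 4, and each is used at most once. A new draft lacks $c$ only if it receives such a part or has an open socket whose palette contains $c$. The number of drafts lacking $c$ therefore grows by at most

$$2\cdot(H+2)\cdot2k\cdot2D\le k^2D.\qquad\square$$

**Lemma 9.** *Steps 5 and 6 can be performed in polynomial time. They give disjoint packages of $I$ whose number is at least the number of couples minus $(R+1)k^2D$.*

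**Proof.** *Step 5.* Call a copy *light* if its weight is at most $\beta_R$. All other items are settled, and we keep one copy of each. If $A$ is the set of these items in a couple, then the light copies in each of its two drafts weigh at least $t-w(A)$.

Form a graph on the light copies. Join twins, and join the two representatives of a color in a couple when both are light. This graph is a union of two matchings, so its components are paths and even cycles. In a component, all vertices other than the ends are representatives of one color. A component therefore has at most four vertices in any couple and at most two in the stock.

We keep one side of the bipartition of each component. This keeps exactly one copy of each light item. A couple retains every color that neither of its drafts lacked.

To choose the sides, give each component a variable in $[0,1]$ that interpolates between its two sides. Consider the kept light weight of each couple, and the kept light mass $\mu_j$ of the stock for each $j$. These are at most $B+H+1\le2B$ affine functions. When all variables equal $1/2$, each function is half of the corresponding total. Move to a vertex preserving these functions, and round the at most $2B$ fractional variables arbitrarily.

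Each couple now gives a set of weight at least $t-8B\beta_R$. If $\beta_R>0$, add to each set $8B$ dummies of weight $\beta_R$ and index $R$. These are at most $8\cdot2^R$ dummies in all. Altogether there are at most $K^*2^j$ dummies of each index $j$.

*Step 6.* Fix $j$ with $\beta_j>0$. By (5), an item of weight at most $\beta_{j'}$ contributes at most $2^{j-j'}$ to $\mu_j$. So the last rounding costs the stock a mass of at most $4B\,2^{j-R}\le4\cdot2^j$. For the same reason, all dummies together have mass at most $(H+1)K^*2^j$.

Let $Z$ be the set of nondummy items kept in the stock. By Lemma 8(ii),

$$\mu_j(Z)\ge\tfrac12L2^j-(R+1)D-4\cdot2^j-(H+1)K^*2^j\ge3(H+1)K^*2^j.$$

Deal the items of $Z$, in order of nonincreasing weight, cyclically into piles $0,\dots,H$. Pile $j$ has mass at least $\mu_j(Z)/(H+1)-1\ge3K^*2^j-1$. Greedily split off from it sets with $1\le\mu_j<2$. We obtain at least $K^*2^j$ sets, each of weight at least $\beta_j$, and use them to replace the dummies of index $j$. If $\beta_j=0$, there are no such dummies.

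We now have disjoint subsets of $I$, each of weight at least $t$. By Lemma 8(iii), each color is missing from at most $F=(R+1)k^2D$ of them. Dissolve any $F$ sets. If $f$ of these miss a color $c$, then they provide $F-f$ items of color $c$, and at most $F-f$ remaining sets need one. Distributing these items for every color turns all remaining sets into packages. □

**Theorem 1.** *For every instance of problem P, with any number of types, a randomized algorithm with expected polynomial running time always returns at least*

$$\mathrm{lp}-O\big(\log^{13}(\mathrm{lp}+2)\big)$$

*disjoint packages. In particular, $\mathrm{lp}-\mathrm{opt}=O(\log^{13}(\mathrm{lp}+2))$, and at least $\mathrm{opt}-O(\log^{13}(\mathrm{opt}+2))$ packages are returned.*

**Proof.** We have $K=O(k^9)$, $K^*=O(k^{10})$ and $L=O(k^{11})$. By Lemmas 8 and 9, Algorithm 1 halves a colored instance with loss at most

$$(R+1)\big((H+1)L+K+D+k^2D\big)=O(k^{13})=O(\log^{13}(B+2)).$$

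By Lemma 6, each round makes at most two attempts on average. A round creates polynomially many dummies, each no heavier than an existing draft. As there are $O(\log B)$ rounds, all numbers have polynomial length, and the expected time is polynomial.

Lemma 5 extends the halving to all instances, and Lemma 2 gives the first claim. The last claim follows from $\mathrm{lp}\ge\mathrm{opt}$, since $x-c\log^{13}(x+2)$ is increasing for large $x$ when $c$ is constant. □

For every $\varepsilon\in(0,1)$, the algorithm therefore returns at least $(1-\varepsilon)\,\mathrm{opt}-O(\log^{13}(2/\varepsilon))$ packages, in expected time independent of $\varepsilon$. For few types, such as the two treated by Karuno and Nakahama⁽¹⁾, the preliminaries already give a smaller error without randomness.

**Theorem 2.** *A deterministic polynomial-time algorithm returns at least $\mathrm{lp}-O(m\log^2(\mathrm{lp}+2))$ disjoint packages.*

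**Proof.** Apply Lemma 4 with $s=m$ to $2B$ packages of $2I$. Every resulting set $G$ satisfies (3), so we halve with loss $O(m\log^2(mB+1))$. This is $O(m\log^2(B+2))$ when $m\le B$, and the latter bound is trivial otherwise. Now apply Lemma 2. □

## 4. Concluding Remarks

Optimizing mixture packages one at a time can forfeit a constant fraction of the possible output. When the supply is known in advance, all but a polylogarithmic number of the possible packages can be made in expected polynomial time, however many types there are. We have not tried to optimize the exponent 13, and Theorem 1 is an asymptotic guarantee rather than a practical procedure.

Three questions remain. The first is whether the error can be reduced to $O(\log\mathrm{opt})$ for all $m$. The second is whether Theorem 1 extends to minima on nested groups of types. The third concerns a weigher with few hoppers, which sees only part of the supply and limits the number of items in a package. Our repairs add items freely, so that setting needs a different argument.

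## References

(1) Karuno, Y. and Nakahama, O., Performance of a heuristic total weight in combinatorial mixture packaging of two types of items.

(2) Imahori, S., Karuno, Y., and Tateishi, K., Pseudo-polynomial time algorithms for combinatorial food mixture packing problems, *Journal of Industrial and Management Optimization*, Vol. 12, (2016), pp. 1057–1073.

(3) Assmann, S.F., Johnson, D.S., Kleitman, D.J., and Leung, J.Y.-T., On a dual version of the one-dimensional bin packing problem, *Journal of Algorithms*, Vol. 5, (1984), pp. 502–525.

(4) Csirik, J., Johnson, D.S., and Kenyon, C., Better approximation algorithms for bin covering, *Proceedings of SODA*, (2001).

(5) Jansen, K. and Solis-Oba, R., An asymptotic fully polynomial time approximation scheme for bin covering, *Theoretical Computer Science*, Vol. 306, (2003), pp. 543–551.

(6) Alon, N., Azar, Y., Csirik, J., Epstein, L., Sevastianov, S.V., Vestjens, A.P.A., and Woeginger, G.J., On-line and off-line approximation algorithms for vector covering problems, *Algorithmica*, Vol. 21, (1998), pp. 104–118.

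(7) Sandeep, S., Almost optimal inapproximability of multidimensional packing problems, *Proceedings of FOCS*, (2021).

(8) Ray, A., There is no APTAS for 2-dimensional vector bin packing: Revisited, arXiv:2104.13362.

(9) Karmarkar, N. and Karp, R.M., An efficient approximation scheme for the one-dimensional bin-packing problem, *Proceedings of FOCS*, (1982).

(10) Hoberg, R. and Rothvoss, T., A logarithmic additive integrality gap for bin packing, *Proceedings of SODA*, (2017); see also Rothvoss, T., arXiv:1301.4010.

(11) Doron-Arad, I., Kulik, A., and Shachnai, H., Bin packing with partition matroid can be approximated within o(OPT) bins, arXiv:2212.01025.

(12) OpenAI, Additive hardness and unbounded configuration gaps in bin packing, preprint, (2026).

(13) Doron-Arad, I., Additive Ω(log* OPT) gap for bin packing with three items per bin, arXiv:2611.09447.

(14) Slot trees and the additive configuration gap in bin packing, arXiv:2612.24601.

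(15) Garg, N. and Könemann, J., Faster and simpler algorithms for multicommodity flow and other fractional packing problems, *SIAM Journal on Computing*, Vol. 37, (2007), pp. 630–652.

(16) Lovász, L., Spencer, J., and Vesztergombi, K., Discrepancy of set-systems and matrices, *European Journal of Combinatorics*, Vol. 7, (1986), pp. 151–160.

(17) Beck, J. and Fiala, T., "Integer-making" theorems, *Discrete Applied Mathematics*, Vol. 3, (1981), pp. 1–8.

(18) Eisenbrand, F., Pálvölgyi, D., and Rothvoß, T., Bin packing via discrepancy of permutations, *ACM Transactions on Algorithms*, Vol. 9, (2013).

(19) Fredman, M.L., Komlós, J., and Szemerédi, E., Storing a sparse table with O(1) worst case access time, *Journal of the ACM*, Vol. 31, (1984), pp. 538–544.
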